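# Within-cohort transfer learning without sparse metabolites: minimax and polynomial-time rates for average risk under mutual similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paired microbiome-metabolome studies measure many metabolites on few subjects. The CoMMiT method borrows strength within such a cohort by assuming that a target coefficient vector is close to the span of auxiliary ones. Its theory also requires every auxiliary vector to be sparse. We show that this requirement can be dropped when the similarity is mutual.

Suppose that each of $J$ coefficient vectors in $\mathbb R^p$ is within $\ell_1$ distance $h\ge1$ of a linear combination of the others. Suppose also that these relations form a well-conditioned linear system and that the vectors span at most $r$ dimensions. We assume a well-conditioned Gaussian design, standardized outcomes, and errors that are independent of the design but arbitrarily correlated. When $r\le n$, $h^2\log p\le n$ and $p\ge n^2$, the minimax prediction risk, averaged over outcomes, has order $r/n+h\sqrt{\log p/n}$. The usual bound for separate Lasso fits is $h\sqrt{r\log p/n}$.

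A semidefinite procedure attains $r/n+h\{(\log p+\sqrt{r\log p})/n\}^{1/2}$ in polynomial time. Under the bipartite planted clique conjecture, its factor $r^{1/4}$ cannot be reduced to a smaller power, for polynomially related dimensions with $p\ge n^4$ and $h^2\sqrt r\le n$. For dissipative systems with $r=J$, a convex procedure attains the minimax rate. In an explicit example, the semidefinite procedure recovers almost all interactions although each is a vanishing fraction of its standard error.

## 1 Introduction

Gut microbes affect their host in large part through the metabolites that they produce and modify. Studies that profile both on the same subjects can therefore suggest mechanisms of disease. Such studies are expensive, and they often have fewer subjects than microbial features.

A central difficulty is that microbial effects are weak and widely distributed. A metabolite may be produced directly by a few taxa. It is also formed from other metabolites, and it inherits the microbial influences on each of them. Sparse direct effects can thus produce total effects that involve more microbes than there are subjects.

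L. Li et al. (2025) proposed to address small samples by transfer learning within the cohort. Their method, CoMMiT, rests on a projection-based similarity: the auxiliary metabolites need only be informative as a group. CoMMiT begins, however, by fitting each auxiliary metabolite with the Lasso, so each must be estimable on its own. Its rate contains the term $Js^*\log p/n$, where $s^*$ bounds the auxiliary sparsities. The authors suggest that a rate faster than that of the Lasso is unavailable because no subjects are added. They also advise selecting auxiliaries, since the bound grows with $J$.

This leaves a basic question about collective informativeness. Can a panel of metabolites be learned from their similarity alone, when none of them can be learned separately? We show that it can, for risk averaged over the panel, and we determine the statistical and computational cost.

### 1.1 Related Work

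Transfer learning for high-dimensional regression usually draws on external samples. Similarity has been measured by distance (S. Li, Cai and Li, 2022), by angle (Gu, Han and Duan, 2025), and by closeness to a span (Z. Lin et al., 2024). In these works the gain comes from additional subjects.

Multi-response regression shares information within one sample. Examples include the group Lasso (Lounici et al., 2009), sparse reduced-rank regression (Bunea, She and Wegkamp, 2012) and sparse factor regression (Uematsu et al., 2019). Lim and Kolar (2026) study transfer for jointly sparse outputs. The guarantees for these methods depend on the total number of active predictors, which here may far exceed $n$.

Our model also describes the reduced form of a simultaneous equation system with a dense network. Penalized two-stage estimators for such systems assume a sparse reduced form (W. Lin, Feng and Li, 2015) or fewer exogenous variables than subjects (Chen et al., 2018).

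The closest structural assumption appears in principal component analysis. Vu and Lei (2013) study subspaces that have a sparse orthonormal basis, using a nonconvex estimator. Our relaxation combines the entrywise $\ell_1$ constraint of d'Aspremont et al. (2007) and Vu et al. (2013) with the learned feature matrix of Argyriou, Evgeniou and Pontil (2008). The analysis uses Maurey's sampling argument and an offset process in the sense of Liang, Rakhlin and Sridharan (2015).

Our computational lower bound follows the approach of Berthet and Rigollet (2013) and Gao, Ma and Zhou (2017). It uses the Gaussianization device of Ma and Wu (2015) and a conjecture stated by Brennan and Bresler (2020). Even, Giraud and Verzelen (2024) found a related gap in clustering with many clusters.

### 1.2 Contributions

The main contribution is a pair of matching upper and lower bounds for average risk under mutual similarity, one for all estimators and one for polynomial-time estimators. Write $L=\log p$. Under the model and assumptions of Section 3, the rates are as follows.

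| Procedure | Average risk bound | Optimality |
|---|---|---|
| Separate Lasso fits | $h\sqrt{rL/n}$ | Benchmark |
| Semidefinite | $r/n+h\sqrt{(L+\sqrt{rL})/n}$ | Best power of $r$ in polynomial time, assuming bipartite planted clique |
| Exhaustive | $r/n+h\sqrt{L/n}$ | Minimax |
| Convex, for dissipative systems | $J/n+h\sqrt{L/n}$ | Minimax for $r=J$ |

The optimality statements hold in the ranges given in Theorems 3.2 and 3.3. The upper bounds require no sparsity of any coefficient vector or of the network, and no condition on how the supports of the direct effects overlap. The semidefinite and exhaustive bounds do not involve $J$, which may exceed $n$.

We also give an example in which estimators based on a few selected metabolites fail, as does CoMMiT with large tuning constants. In the same example, a polynomial-time analysis of the whole panel finds almost all interactions.

### 1.3 Notation

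For matrices, $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. We write $\|U\|_F$ for the Frobenius norm, $\|U\|_{\rm op}$ for the operator norm, $|U|_1$ for the sum of absolute entries and $|U|_\infty$ for the largest absolute entry. We put $\|U\|_\Sigma=\|\Sigma^{1/2}U\|_F$. For an orthogonal projection $P$, $P^\perp=I-P$.

Throughout, $p\ge3$, $h\ge1$, $1\le r\le J$, and $\kappa\ge7$ is a fixed conditioning constant. Positive constants $c,C$ depend only on $\kappa$ and may change between lines.

## 2 Example Description

Consider $q$ microbial pathways, each involving its own set of $s\ge2$ microbes. Let $W_0\in\mathbb R^{p\times q}$ have columns with disjoint supports of size $s$. Its nonzero entries equal $\pm(2s)^{-1/2}$, with independent uniform signs. Let $H$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$, such as a normalized Hadamard matrix.

There are $J=2q$ metabolites, with
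$$
B=[\,W_0H,\ W_0H\,],\qquad y=B^\top x+\varepsilon,\qquad x\sim N(0,I_p),\quad \varepsilon\sim N(0,I_J/2),
$$
where $x$ and $\varepsilon$ are independent. The analyst knows neither $H$ nor $W_0$.

Every metabolite depends on all $qs$ active microbes, and these explain half of its variance. Each nonzero effect has size $(2qs)^{-1/2}$. Even with all other coefficients known, its least-squares standard error is about $(2n)^{-1/2}$. Each effect is therefore a vanishing fraction of its standard error when $n=o(qs)$.

Nevertheless, the columns $\beta^{(j)}$ of $B$ satisfy, for $j\le q$,
$$
\beta^{(j)}=\beta^{(q+j)},\qquad
\beta^{(q+j)}=\beta^{(j)}-\sum_{k\le q}H_{jk}\beta^{(k)}+W_0e_j .
$$
So each is within $\ell_1$ distance $h=\sqrt{s/2}$ of a combination of the others, although $\|\beta^{(j)}\|_1=h\sqrt q$.

The results below show that a metabolite analyzed alone needs of order $qs$ subjects. Consistent estimation of the whole panel is possible once $n\gg q+sL$. It is possible in polynomial time once $n\gg q+s(L+\sqrt{qL})$.

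## 3 Method

### 3.1 The mutual similarity model

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^J$, where
$$
y=B^\top x+\varepsilon,\qquad B=(\beta^{(1)},\ldots,\beta^{(J)}). \tag{1}
$$
CoMMiT assumes a projection-based similarity for one target. *Mutual similarity* imposes it on every metabolite:
$$
\Big\|\beta^{(j)}-\sum_{k\ne j}\alpha_{kj}\beta^{(k)}\Big\|_1\le h,\qquad j=1,\ldots,J. \tag{2}
$$
Let $A=(\alpha_{kj})$, with zero diagonal, and let $T=I-A$. Then (2) bounds the columns $w^{(j)}$ of $W=BT$. In the metabolic system $y=A^\top y+W^\top x+\text{error}$, the matrix $W$ holds the direct microbial effects and $B$ holds the total effects.

The relations must be nondegenerate to be useful. Two copies of an arbitrary vector satisfy (2) exactly, with a singular $T$. We therefore define
$$
\mathcal W=\Big\{W\in\mathbb R^{p\times J}:\ \sum_j\|w^{(j)}\|_1^2\le Jh^2\Big\},
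$$
$$
\mathcal M(h,r)=\big\{B:\ \operatorname{rank}B\le r,\ \ BT\in\mathcal W\text{ for some }J\times J\text{ matrix }T\text{ with singular values in }[\kappa^{-1},\kappa]\big\}.
$$
Taking $r=J$ imposes no rank restriction.

We call the system *dissipative* if, in addition, $T+T^\top\succeq 2\kappa^{-1}I$. This holds, for instance, when $T=I-A$ with $\|A\|_{\rm op}\le1-\kappa^{-1}$. The corresponding subclass is denoted by $\mathcal M^+(h,r)$.

These definitions do not require $T$ to have unit diagonal, so our upper bounds cover more than (2). All our lower bounds use matrices that satisfy (2) literally. The example of Section 2 lies in $\mathcal M(\sqrt{s/2},q)$, as verified in Section S.2.

Let $B\in\mathcal M(h,r)$, and let $\Pi$ project onto its row space. Then
$$
B=WV,\qquad V=T^{-1}\Pi,\qquad V^\top V\preceq\kappa^2\Pi . \tag{3}
$$
Cauchy–Schwarz gives $J^{-1}\sum_j\|\beta^{(j)}\|_1^2\le\kappa^2h^2r$. The usual rate over an $\ell_1$ ball (Raskutti, Wainwright and Yu, 2011) then gives the benchmark $h\sqrt{rL/n}$.

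### 3.2 The estimation procedure

We make two assumptions.

**A** (Design) $x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[\kappa^{-1},\kappa]$.

**B** (Errors and scale) $\varepsilon$ has mean zero and is independent of $x$, and $\mathbb E\|y\|_2^2\le J$.

The errors need only have second moments and may be arbitrarily dependent across metabolites. The loss is the excess prediction error averaged over metabolites,
$$
\ell(\widehat B)=J^{-1}\|\widehat B-B\|_\Sigma^2 .
$$

**Remark 3.1.** Centered log-ratio covariates sum to zero, so their covariance is singular. If the columns of $B$ also sum to zero, one can add an independent $N(0,1)$ multiple of $p^{-1/2}\mathbf 1$ to $x$ without changing (1). The eigenvalue condition is then needed only on $\mathbf 1^\perp$.

Set
$$
\tau=\frac1{10\kappa^6},\qquad \eta=\frac\tau\kappa,\qquad \gamma=1+\frac1{80\kappa^8},\qquad d=r+L .
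$$
Divide the subjects into as many consecutive batches of sizes $m_t=\lceil C_0d\gamma^{t-1}\rceil$ as possible, where $C_0=C_0(\kappa)$ is sufficiently large. Start from $B_0=0$. Batch $t$, with data matrices $(X_t,Y_t)$, is used in three steps.

1. Compute $G_t=X_t^\top(Y_t-X_tB_{t-1})/m_t$. Let $P$ project onto the $r$ leading left singular vectors of $B_{t-1}$, or onto its column space if its rank is at most $r$.

2. Over a candidate set $\mathcal K$ of pairs $(B',M)$, find a maximizer $(\widetilde B,\widetilde M)$ of
$$
\langle G_t,B'-B_{t-1}\rangle-\tau\operatorname{pen}(B',M),\qquad
\operatorname{pen}(B',M)=\|B'-B_{t-1}\|_F^2+\operatorname{tr}(P^\perp M). \tag{4}
$$

3. Set $B_t=B_{t-1}+\eta(\widetilde B-B_{t-1})$.

We consider three candidate sets, each with a complexity parameter $\Lambda$.

**(a) Exhaustive**, with $\Lambda=L$. Take $B'\in\mathcal M(h,r)$ and $M=\kappa^2W'W'^\top$, where $W'=B'T'$ is as in the definition of $\mathcal M(h,r)$.

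**(b) Semidefinite**, with $\Lambda=L+\sqrt{rL}$. Take all pairs for which there is a matrix $Q$ with
$$
\begin{pmatrix}M&B'\\B'^\top&Q\end{pmatrix}\succeq0,\qquad Q\preceq I_J,\qquad \operatorname{tr}Q\le r,\qquad |M|_1\le\kappa^2Jh^2. \tag{5}
$$

**(c) Dissipative**, with $r=J$ and $\Lambda=L$. Take $M=0$ and all $B'$ such that $P^\perp B'=P^\perp W'$ for some $W'\in\mathcal W$.

The estimator $\widehat B$ is the last iterate. If $h^2\Lambda>n$, we set $\widehat B=0$ instead.

**Theorem 3.1.** *Under Assumptions A and B, versions (a) and (b) satisfy, for every $B$ and every $n$,*
$$
\mathbb E\,\ell(\widehat B)\le C\Big\{\inf_{B^*\in\mathcal M(h,r)}\ell(B^*)+\frac rn+h\sqrt{\frac\Lambda n}\Big\}.
$$
*Version (c) satisfies the same bound with $r=J$ and the infimum taken over $\mathcal M^+(h,J)$. Versions (b) and (c) run in polynomial time.*

The infimum vanishes when the model holds, and otherwise measures the cost of misspecification. Version (b) never estimates the network or the direct effects. It uses only the fact that $WW^\top$ has a small entrywise $\ell_1$ norm and lies mostly in the span already learned. The trace penalty in (4) exploits the second property and produces the term $r/n$.

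**Remark 3.2.** If every column of $W$ has at most $s$ nonzero entries, a variant of (a) has average risk at most $C(r+sL)/n$. The total effects may still have $rs$ or more nonzero entries each.

**Remark 3.3.** The values of $h$ and $r$ need not be known. A single polynomial-time estimator, depending only on $\kappa$, satisfies the bounds for (b) and (c) simultaneously for all $h$ and $r$. Remarks 3.2 and 3.3 are proved in Section S.1.

### 3.3 Statistical and computational optimality

For a class $\mathcal C$ of matrices, let $\mathcal R(\widehat B;\mathcal C)$ be the supremum of $\mathbb E\ell(\widehat B)$ over all laws satisfying Assumptions A and B with $B\in\mathcal C$.

**Theorem 3.2.** *Suppose that $n$ exceeds an absolute constant, $r\le n$, $h^2L\le n$ and $p\ge n^2$. Then every estimator satisfies*
$$
\mathcal R\big(\widehat B;\mathcal M^+(h,r)\big)\ge c\Big(\frac rn+h\sqrt{\frac Ln}\Big).
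$$

In this range, version (a) is minimax rate-optimal over $\mathcal M(h,r)$, and version (c) is minimax rate-optimal over $\mathcal M^+(h,J)$. To assess version (b), we use the following conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**C** (Bipartite planted clique) Under the null hypothesis, an $n_1\times n_2$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. Suppose that $n_1,n_2\to\infty$ are polynomially related and that $k_i=o(\sqrt{n_i})$ for $i=1,2$. Then no randomized polynomial-time test has a sum of error probabilities tending to zero.

As is usual for such reductions, real arithmetic and sampling from explicit univariate distributions are treated as elementary operations.

**Theorem 3.3.** *Fix $a\ge4$ and $\epsilon\in(0,1/4)$. Let $n\to\infty$ with*
$$
n^{1/a}\le r\le n,\qquad r\le J\le n^a,\qquad n^4\le p\le n^a,\qquad h^2\sqrt r\le n .
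$$
*Under Assumption C, no randomized polynomial-time estimator satisfies*
$$
\mathcal R\big(\widehat B;\mathcal M(h,r)\big)=O\big(h\,r^{1/4-\epsilon}/\sqrt n\big).
$$

Together, Theorems 3.1–3.3 identify the best polynomial-time rate in this range as $r/n+hr^{1/4}/\sqrt n$. This holds up to subpolynomial factors and subject to Assumption C.

### 3.4 Selection of auxiliary metabolites and detection of weak interactions

Call an estimator *$k$-selective* if it has the form $f_{\mathcal I}(X,Y_{\mathcal I})$. Here $\mathcal I$ is a set of $k$ metabolites, which may be chosen by any rule using all the data. This includes target-only methods, for which $k=1$. It also includes CoMMiT after its auxiliary set has been chosen by microbial correlation and cross-validation.

**Theorem 3.4.** *Consider the example of Section 2, with probabilities taken over the data and the signs of $W_0$.*

*(i) For every $j$ and every $k$-selective estimator $\widehat\beta$,*
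$$
\mathbb P\big(\|\widehat\beta-\beta^{(j)}\|_2^2<1/8\big)\le Je^{-n/8}+\exp\{k(n+\log J)-qs/16\}.
$$

*(ii) Suppose that $L\le n\le qs$ and that the CoMMiT penalties are at least $C_1\sqrt{L/n}$, for a sufficiently large absolute constant $C_1$. With probability at least $1-1/p$, the CoMMiT estimate is zero for every target and every auxiliary set.*

**Corollary 3.1.** *In the same example, let $q=s\to\infty$, $\log p=O(\log q)$ and $n=\lceil q^{7/4}\rceil$. Apply version (b), and report the signs of the entries of $\widehat B$ whose magnitude exceeds $(8qs)^{-1/2}$. Then the expected number of false, missed or wrongly signed interactions is a vanishing fraction of the number of true interactions.*

At this sample size, each effect is about $q^{-1/8}$ standard errors. By Theorem 3.4, every $k$-selective estimator with $k=o(q^{1/4})$ is inconsistent.

## 4 Discussions

When projection-based similarity is mutual and well conditioned, the panel is estimated on average as accurately as if the direct effects were the total effects, apart from a term $r/n$. Within-cohort transfer can therefore reduce the required number of subjects by a polynomial factor. It also changes the advice on selection. For given $h$, $r$ and $\kappa$, further metabolites do not worsen the bounds for versions (a) and (b), whereas keeping only a few can make consistent estimation impossible.

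The results have several limits:

- The guarantees concern average risk. They control most metabolites, but not a prespecified one.
- We do not construct p-values. Corollary 3.1 relies on a known minimum effect size.
- The design is Gaussian.
- Theorems 3.2 and 3.3 use repeated metabolites with identical errors. Faster rates may be possible when the errors are independent and $J\gg r$.
- The constants are conservative, and we have not studied the procedures numerically.

## SUPPLEMENTARY MATERIAL

We use Bernstein's inequality, Gaussian concentration, Chevet's inequality and standard bounds on the singular values of random matrices; see Vershynin (2018).

### S.1 Proof of Theorem 3.1

Condition on the batches before $t$, so that $B_{t-1}$, $P$ and $\mathcal K$ are fixed. Define the convex function
$$
F(N)=\sup_{(B',M)\in\mathcal K}\Big\{\langle N,B'-B_{t-1}\rangle-\frac\tau2\operatorname{pen}(B',M)\Big\}.
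$$
The first lemma bounds the noise that the candidates can fit. The second provides a descent direction.

**Lemma S.1.** *Let $X$ have $m$ independent $N(0,\Sigma)$ rows. Let $R$ be a fixed $m\times J$ matrix, and put $\rho=\|R\|_F$. In all three versions,*
$$
\mathbb EF(X^\top R)\le C\big(d\rho^2+\rho h\sqrt{J\Lambda}\big).
$$

*Proof.* We may assume $\rho>0$. For $N=X^\top R$,
$$
\langle N,B'-B_{t-1}\rangle=\langle PN,B'-B_{t-1}\rangle+\langle N,P^\perp B'\rangle-\langle N,P^\perp B_{t-1}\rangle .
$$
The last term has mean zero and does not depend on the candidate. The first term, less $\frac\tau2\|B'-B_{t-1}\|_F^2$, is at most $\|PN\|_F^2/(2\tau)$. Moreover, $\mathbb E\|PN\|_F^2=\operatorname{tr}(P\Sigma)\rho^2\le\kappa r\rho^2$. It remains to bound the expected supremum of
$$
\langle N,P^\perp B'\rangle-\tfrac\tau2\operatorname{tr}(P^\perp M). \tag{6}
$$

In version (c), expression (6) is at most $h\sqrt J\,(\sum_j\|P^\perp X^\top Re_j\|_\infty^2)^{1/2}$. The entries of $P^\perp X^\top Re_j$ are centered Gaussian with variance at most $\kappa\|Re_j\|_2^2$. The expectation is therefore at most $C\rho h\sqrt{JL}$.

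For the other versions, note first that candidates of type (a) satisfy (5). Indeed, write $B'=W'V'$ as in (3) and take $Q=V'^\top V'/\kappa^2$. The block matrix in (5) is then a Gram matrix, $Q$ is dominated by a projection of rank at most $r$, and $|M|_1\le\kappa^2\sum_j\|w'^{(j)}\|_1^2$.

Set
$$
S=R^\top R+(\rho^2/r)I_J,\qquad \Gamma=P^\perp X^\top RS^{-1/2}.
$$
The constraints on $Q$ give $\operatorname{tr}(QS)\le2\rho^2$. Cauchy–Schwarz for the positive semidefinite form in (5) yields
$$
\langle N,P^\perp B'\rangle=\operatorname{tr}(\Gamma^\top B'S^{1/2})\le\sqrt2\,\rho\,\langle M,\Gamma\Gamma^\top\rangle^{1/2}. \tag{7}
$$
If $\sigma_i$ are the singular values of $R$, the nonzero eigenvalues of $RS^{-1}R^\top$ are $\lambda_i=\sigma_i^2/(\sigma_i^2+\rho^2/r)$. Hence
$$
\Gamma\Gamma^\top=\sum_i\lambda_ig_ig_i^\top,\qquad 0\le\lambda_i\le1,\qquad\sum_i\lambda_i\le r,
$$
where the $g_i$ are independent $N(0,P^\perp\Sigma P^\perp)$ vectors.

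We claim that there are random variables $Z_1,Z_2\ge0$ such that, simultaneously for all candidates,
$$
\langle M,\Gamma\Gamma^\top\rangle\le Z_1\operatorname{tr}(P^\perp M)+Z_2Jh^2,\qquad \mathbb EZ_1\le Cd,\quad\mathbb EZ_2\le C\Lambda. \tag{8}
$$
Given (7) and (8), expression (6) is at most $\rho^2Z_1/\tau+\rho h\sqrt{2JZ_2}$, which proves the lemma.

*Proof of (8) in version (b).* We have $\mathbb E\Gamma\Gamma^\top\preceq\kappa rP^\perp$ and $M\succeq0$. So we may take $Z_1=\kappa r$ and $Z_2=\kappa^2|\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top|_\infty$. Each entry of the centered matrix is a weighted sum of independent centered subexponential variables. The weights satisfy $\sum_i\lambda_i^2\le r$ and $\max_i\lambda_i\le1$. Bernstein's inequality and a union bound over $p^2$ entries give $\mathbb EZ_2\le C(\sqrt{rL}+L)$.

*Proof of (8) in version (a).* Let $k=\lceil r/L\rceil$ and
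$$
Z_1=\sup\{\|\Gamma^\top w\|_2^2:\ \|w\|_0\le k,\ \|P^\perp w\|_2\le1\}.
$$
We have $\Gamma^\top w=\Gamma^\top P^\perp w$. For a fixed support, $P^\perp w$ ranges over a subspace of dimension at most $k$. The square root of the supremum on that support is thus at most $\sqrt\kappa\,\|\operatorname{diag}(\sqrt{\lambda_i})\,\Xi\|_{\rm op}$, where $\Xi$ is standard Gaussian with at most $k$ columns.

This operator norm has mean at most $\sqrt r+\sqrt k$ and is 1-Lipschitz in $\Xi$. Concentration and a union bound over at most $p^k$ supports give $\mathbb EZ_1\le C(r+kL)\le Cd$.

Now fix any $w\ne0$. Draw $k$ independent indices with probabilities $|w_l|/\|w\|_1$. Let $\widetilde w$ be the average of the corresponding vectors $\|w\|_1\operatorname{sign}(w_l)e_l$. Then $\widetilde w$ is $k$-sparse, has mean $w$, and has total variance at most $\|w\|_1^2/k$. Jensen's inequality over this sampling gives
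$$
\|\Gamma^\top w\|_2^2\le Z_1\big(\|P^\perp w\|_2^2+\|w\|_1^2/k\big).
$$
Sum over the columns of $W'$ and multiply by $\kappa^2$. This gives (8) with $Z_2=\kappa^2Z_1/k$, whose mean is at most $C(r/k+L)\le CL$. ∎

**Lemma S.2.** *Let $B^*\in\mathcal M(h,r)$, or $B^*\in\mathcal M^+(h,J)$ in version (c). Put $\Delta^*=B^*-B_{t-1}$ and $\delta=\|\Delta^*\|_\Sigma$. There is a candidate $(B',M)$, not depending on batch $t$, for which $D^*=B'-B_{t-1}$ satisfies*
$$
\langle\Sigma\Delta^*,D^*\rangle\ge\delta^2/\kappa,\qquad\|D^*\|_\Sigma\le\kappa\delta,\qquad\operatorname{pen}(B',M)\le5\kappa^5\delta^2 .
$$

*Proof.* Let $W=B^*T$ be as in the definition of the class. In versions (a) and (b), take $B'=B^*$ and $M=\kappa^2WW^\top$, so that $D^*=\Delta^*$. Since $B^*$ has rank at most $r$, the Eckart–Young theorem gives $\|P^\perp B_{t-1}\|_F\le\|\Delta^*\|_F$. Hence $\|P^\perp B^*\|_F\le2\|\Delta^*\|_F$, and
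$$
\operatorname{tr}(P^\perp M)=\kappa^2\|P^\perp B^*T\|_F^2\le4\kappa^4\|\Delta^*\|_F^2 .
$$
The claims follow from $\|\Delta^*\|_F^2\le\kappa\delta^2$.

In version (c), take $D^*=\Delta^*T$. Here $P^\perp B_{t-1}=0$, so $P^\perp B'=P^\perp W$ and the candidate is feasible. Dissipativity gives $\operatorname{tr}(\Delta^{*\top}\Sigma\Delta^*T)\ge\delta^2/\kappa$. The other two claims follow from $\|T\|_{\rm op}\le\kappa$. ∎

*One step of the procedure.* Let $\Delta=B-B_{t-1}$, $N=G_t-\Sigma\Delta$ and $D=\widetilde B-B_{t-1}$. Write $\widetilde\pi$ for the penalty at the maximizer and $\pi^*$ for the penalty at the candidate of Lemma S.2. Since $\|D\|_\Sigma^2\le\kappa\widetilde\pi$ and $\eta\kappa=\tau$,
$$
\|B-B_t\|_\Sigma^2\le\|\Delta\|_\Sigma^2-2\eta\big\{\langle\Sigma\Delta,D\rangle-\tfrac\tau2\widetilde\pi\big\}. \tag{9}
$$
By optimality in (4),
$$
\langle\Sigma\Delta,D\rangle-\tfrac\tau2\widetilde\pi
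=\{\langle G_t,D\rangle-\tau\widetilde\pi\}-\{\langle N,D\rangle-\tfrac\tau2\widetilde\pi\}
\ge\langle G_t,D^*\rangle-\tau\pi^*-F(N). \tag{10}
$$
Let $b=\|B-B^*\|_\Sigma$. We have $\mathbb EG_t=\Sigma\Delta$ and $\delta^2\ge\|\Delta\|_\Sigma^2/2-b^2$. Lemma S.2 therefore gives
$$
\mathbb E\langle G_t,D^*\rangle-\tau\pi^*\ge\frac{\delta^2}{2\kappa}-\kappa b\delta\ge\frac{\delta^2}{4\kappa}-\kappa^3b^2\ge\frac{\|\Delta\|_\Sigma^2}{8\kappa}-2\kappa^3b^2. \tag{11}
$$

*Decoupling.* Write $m=m_t$ and $X=X_t$, and let $E$ be the error matrix of the batch. Then
$$
mN=(X^\top X-m\Sigma)\Delta+X^\top E .
$$
Let $X'$ be an independent copy of $X$, and put $X_\pm=(X\pm X')/\sqrt2$. The matrices $X_+$ and $X_-$ are independent and have the law of $X$. They satisfy
$$
X^\top X-X'^\top X'=X_+^\top X_-+X_-^\top X_+ .
$$
Apply Jensen's inequality over $X'$, and then convexity to the three resulting summands:
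$$
\mathbb EF(N)\le\tfrac23\,\mathbb EF\big(X_+^\top(3X_-\Delta/m)\big)+\tfrac13\,\mathbb EF\big(X^\top(3E/m)\big).
$$
In each term, the second factor is independent of the Gaussian first factor. Its expected squared Frobenius norm is $9\|\Delta\|_\Sigma^2/m$ in the first term and at most $9J/m$ in the second. Apply Lemma S.1 conditionally on that factor. With $e=\ell(B_{t-1})$, we obtain
$$
J^{-1}\mathbb EF(N)\le C\Big\{\frac{d(e+1)}m+h\sqrt{\frac{\Lambda(e+1)}m}\Big\}. \tag{12}
$$

*Iteration.* Put $\omega=\eta/(4\kappa)$, so that $\gamma=1+\omega/2$. By (9)–(12), the conditional mean of $\ell(B_t)$ is at most
$$
(1-\omega)e+C\Big\{\ell(B^*)+\frac{d(e+1)}m+h\sqrt{\frac{\Lambda(e+1)}m}\Big\}.
$$
Since $m\ge C_0d$, the term $Cde/m$ is at most $\omega e/4$ for large $C_0$. Also, $Ch\sqrt{\Lambda e/m}\le\omega e/4+C'h^2\Lambda/m$. Thus
$$
\mathbb E\ell(B_t)\le(1-\omega/2)\,\mathbb E\ell(B_{t-1})+C\psi(m_t),\qquad
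\psi(m)=\ell(B^*)+\frac dm+h\sqrt{\frac\Lambda m}+\frac{h^2\Lambda}m .
$$

Let $t^*\ge0$ be the number of batches. Its maximality gives $n\le Cd\gamma^{t^*}$, and hence $n/m_t\le C\gamma^{t^*-t}$. Since $m\psi(m)$ is nondecreasing, $\psi(m_t)\le C\gamma^{t^*-t}\psi(n)$. Assumption B gives $\ell(B_0)\le1$. Because $(1-\omega/2)\gamma=1-\omega^2/4$, summing the recursion gives
$$
\mathbb E\ell(B_{t^*})\le\gamma^{-t^*}+C\psi(n)\sum_{i\ge0}(1-\omega^2/4)^i\le C\psi(n). \tag{13}
$$
If $h^2\Lambda\le n$, both $L/n$ and $h^2\Lambda/n$ are at most $h\sqrt{\Lambda/n}$, and the stated bound follows. Otherwise $\widehat B=0$ has loss at most one, and the bound again holds.

In versions (b) and (c), problem (4) is a convex program of polynomial size. A feasible point within $1/n$ of the optimal value adds only $O(1/n)$ to the recursion. This proves the theorem. ∎

*Proof of Remark 3.2.* The derivation of (13) uses only the conclusions of the two lemmas. Restrict version (a) to matrices $W'$ with $s$-sparse columns. Then (8) holds with $k=s$ and $Z_2=0$. Running the procedure with $d=r+sL$ and $\Lambda=0$ gives the claim.

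*Proof of Remark 3.3.* On half of the subjects, compute versions (b) and (c) for all dyadic $h\le2\sqrt n$. For (b), use all $r=\min(2^i,J)$ with $2^i\le2n$. This gives $K\le C\log^2(2n)$ matrices.

On the other half, run the procedure with $B'$ ranging over their linear span, $M=0$, $d=K$ and $\Lambda=0$. The iterates stay in that span. For each matrix $D$ of unit Frobenius norm, $\langle X^\top R,D\rangle$ has variance at most $\kappa\rho^2$. Hence $\mathbb EF(X^\top R)\le K\kappa\rho^2/(2\tau)$. Lemma S.2 holds with $B'=B^*$ for every $B^*$ in the span.

By (13), the conditional risk is at most $C$ times the smallest loss in the span, plus $CK/n$. The last term is at most $Ch\sqrt{L/n}$. Rounding $h$ and $r$ upward to the grid changes only constants. When $h>\sqrt n$ or $r>n$, comparison with the zero matrix suffices. ∎

### S.2 Two constructions

*Doubling.* Suppose that $B_1T_1=W_1$, where $T_1$ has singular values in $[\kappa_1^{-1},\kappa_1]$ and every column of $W_1$ has $\ell_1$ norm at most $h$. Then
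$$
[B_1,B_1]\,T=[0,W_1],\qquad T=\begin{pmatrix}I&T_1-I\\-I&I\end{pmatrix}.
$$
The matrix $T$ has unit diagonal, so $[B_1,B_1]$ satisfies (2). Its norm is at most $\kappa_1+2$. Its inverse maps $(u,v)$ to $(z-v,z)$, where $z=T_1^{-1}(u+v)$, and so has norm at most $2\kappa_1+1$.

The example of Section 2 has $T_1=H^\top$ and $\kappa_1=1$. In the proof of Theorem 3.3, doubling repeats the outcomes together with their errors.

*Replication.* Given a model with $J_1\le J$ outcomes, repeat them $\lfloor J/J_1\rfloor$ times, including their errors, and set the remaining outcomes to zero. Take $T$ block diagonal, with an identity block for the zero outcomes. This preserves the rank, relation (2), the conditioning, dissipativity, and Assumptions A and B.

At least $J/2$ columns are copies. Averaging any estimate over the copies therefore gives an estimate for the original model with at most twice the loss. The same holds when doubling precedes replication.

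### S.3 Proof of Theorem 3.2

By replication, it suffices to bound each term below in a model with at most $J$ outcomes. Take $\Sigma=I$ and independent $N(0,1/2)$ errors. The Kullback–Leibler divergence between the samples generated by $B$ and $B'$ is then $n\|B-B'\|_F^2$. Let $c_0$ be a small absolute constant.

*The term $h\sqrt{L/n}$.* Take one outcome and $T=1$. Put $k=\lfloor h\sqrt{n/L}\rfloor$ and $\mu=c_0\sqrt{L/n}$. Then $1\le k\le n\le\sqrt p$. Form $k$ disjoint blocks of $\lfloor\sqrt p\rfloor$ coordinates. In each block, independently set one uniformly chosen coefficient equal to $\mu$. The resulting vector satisfies $\|\beta\|_1\le h$ and $\|\beta\|_2^2\le c_0^2$.

Given the other blocks, two choices within one block have divergence $2c_0^2L$. By Fano's inequality, any rule misidentifies the choice with probability at least $1/2$. An error of the nearest-point rule implies a squared estimation error of at least $\mu^2/2$ in that block. The risk is thus at least $k\mu^2/4\ge ch\sqrt{L/n}$.

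*The term $r/n$.* For bounded $r$, this term is at most a constant multiple of the previous one. So let $q=\lfloor r/2\rfloor$ be large. At least half of all $q\times q$ sign matrices $S$ have $\|S\|_{\rm op}\le C\sqrt q$. A Hamming ball of radius $q^2/4$ contains at most a fraction $e^{-q^2/8}$ of all sign matrices. We can therefore select $e^{q^2/8}/2$ matrices of norm at most $C\sqrt q$, with pairwise Hamming distances at least $q^2/4$.

For each of them, put $A_1=c_0S/\sqrt n$, so that $\|A_1\|_{\rm op}\le1$. Let $B$ equal $\frac12[I_q,A_1]$ on its first $q$ rows and zero elsewhere, and take
$$
T=\begin{pmatrix}I&-A_1\\0&I\end{pmatrix}.
$$
This system is dissipative and has singular values in $[1/2,2]$. It satisfies (2), because the nonzero rows of $BT$ are $\frac12[I_q,0]$.

Pairwise divergences are at most $c_0^2q^2$, and pairwise squared distances are at least $c_0^2q^2/(4n)$. Fano's inequality gives a Frobenius risk of at least $cq^2/n$. Dividing by $2q$ completes the proof. ∎

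### S.4 Proof of Theorem 3.3

Suppose that a polynomial-time estimator has worst-case risk $\mathcal R=O(hr^{1/4-\epsilon}/\sqrt n)$. Set
$$
q=\lfloor r/2\rfloor,\quad k=\lfloor q^{1/2-\epsilon}\rfloor,\quad \nu=\frac1{10\sqrt{\log n}},\quad\mu=\frac{\nu\sqrt k}{3\sqrt n},\quad s=\lfloor h/\mu\rfloor .
$$
For large $n$, the assumptions give $h\mu\le1/30$ and $h/(2\mu)\le s\le n$. Assumption C therefore applies with $(n_1,n_2,k_1,k_2)=(n^3,q,s,k)$. We construct a test for this problem.

*Step 1: Gaussianization.* Let $\phi$ be the standard normal density. Let $f_1$ be the $N(\nu,1)$ density conditioned on $(-\infty,1/(2\nu)]$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Replace each entry $b\in\{0,1\}$ of the input by an independent draw from $f_b$.

A Bernoulli$(1/2)$ entry becomes exactly $N(0,1)$. A planted entry is within total variation $e^{-1/(32\nu^2)}\le n^{-3}$ of $N(\nu,1)$. Now multiply on the right by a uniformly random orthogonal matrix. Up to total variation $o(1)$, the result has the law of
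$$
\xi\,\nu\sqrt k\,\mathbf 1_{\mathcal S}v^\top+\Xi . \tag{14}
$$
Here $\xi\in\{0,1\}$ indicates the alternative, $\mathcal S$ is a uniform set of $s$ rows, $v$ is uniform on the unit sphere of $\mathbb R^q$, and $\Xi$ is standard Gaussian. The last three are independent.

*Step 2: Hiding the instance among simulated ones.* Give $\xi$ a uniform prior, and let $g=\lfloor q/100\rfloor$. Simulate $g-1$ independent matrices of the form (14), each with its own uniform indicator. Stack the $g$ blocks, placing the input at a uniformly random position. Append pure noise rows until there are $p$ rows. This gives
$$
Z=\nu\sqrt k\,UV+\Xi\in\mathbb R^{p\times q}.
$$
The columns $\xi_i\mathbf 1_{\mathcal S_i}$ of $U$ have disjoint supports, and $V$ has $g$ independent uniform unit rows $v_i^\top$. The position of the input is independent of $(U,V,Z)$. With probability $1-o(1)$, the singular values of $V$ lie in $[1/2,2]$. We work on this event.

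*Step 3: Generating a cohort.* Draw a standard Gaussian $n\times q$ matrix $Y$. Since $q\le n$, we have $\|Y\|_{\rm op}\le3\sqrt n$ with probability $1-o(1)$. If this fails, the test guesses. Otherwise, using a fresh standard Gaussian $n\times p$ matrix $\Xi'$, set
$$
X=\frac{YZ^\top}{3\sqrt n}+\Big(I_n-\frac{YY^\top}{9n}\Big)^{1/2}\Xi' .
$$
Put $\Theta=\mu UV$. Given $(Y,\Theta)$, the matrix $X-Y\Theta^\top$ is standard Gaussian. So, given $\Theta$ and up to total variation $o(1)$, the rows of $(X,Y)$ are independent copies of
$$
y\sim N(0,I_q),\qquad x\mid y\sim N(\Theta y,I_p).
$$
This is model (1), with Gaussian errors independent of $x$, and
$$
\Sigma=I+\Theta\Theta^\top,\qquad B_1=\Theta(I+\Theta^\top\Theta)^{-1}.
$$
Since $\|\Theta\|_{\rm op}^2\le4\mu^2s\le4h\mu\le1/2$, Assumptions A and B hold.

Let $V^+$ be the pseudoinverse of $V$, and let the columns of $V_\perp$ form an orthonormal basis of its kernel. The matrix $T_1=(I+\Theta^\top\Theta)[V^+,V_\perp]$ has singular values in $[1/2,3]$. Also, $B_1T_1=[\mu U,0]$ has columns of $\ell_1$ norm at most $h$.

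Doubling and replication turn the data into a sample from a model in $\mathcal M(h,r)$. Apply the assumed estimator and average over copies. Since $\Sigma\succeq I$, the result satisfies $\mathbb E\|\widehat B_1-B_1\|_F^2\le2q\mathcal R$ under the exact regression law.

*Step 4: The test.* Block $i$ of $B_1$ equals $\xi_i\mu\mathbf 1_{\mathcal S_i}v_i^\top(I+\Theta^\top\Theta)^{-1}$. It vanishes when $\xi_i=0$ and has Frobenius norm at least $\mu\sqrt s/2$ when $\xi_i=1$. Declare $\xi_i=1$ when the corresponding block of $\widehat B_1$ has norm greater than $\mu\sqrt s/4$.

Each wrong declaration contributes at least $\mu^2s/16\ge h\mu/32$ to the squared error. Because the input occupies a uniformly random block, its misclassification probability is at most
$$
\frac{64\,q\mathcal R}{g\,h\mu}+o(1)=O\big(r^{-\epsilon/2}\sqrt{\log n}\big)+o(1)=o(1).
$$
All steps take polynomial time, which contradicts Assumption C. ∎

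### S.5 Proofs of Theorem 3.4 and Corollary 3.1

*Part (i).* Let $\mathcal E$ be the event that $\|X\beta^{(i)}\|_2^2\le n$ for every $i$. Each of these quantities is distributed as $\chi_n^2/2$, so $\mathbb P(\mathcal E^c)\le Je^{-n/8}$.

Fix a set $\mathcal I$ of size $k$, and let $\mathcal A_{\mathcal I}$ be the event that $\|f_{\mathcal I}(X,Y_{\mathcal I})-\beta^{(j)}\|_2^2<1/8$. On this event, fewer than $qs/4$ of the nonzero coefficients have their signs estimated incorrectly.

Let $\mathbb P_0$ be the law under which $(X,W_0)$ is unchanged and $Y_{\mathcal I}$ consists of independent $N(0,1/2)$ noise. Under $\mathbb P_0$, the $qs$ signs are uniform and independent of the estimate. Hoeffding's inequality gives $\mathbb P_0(\mathcal A_{\mathcal I})\le e^{-qs/8}$.

Given $(X,W_0)$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ has second moment $\exp(2\|XB_{\mathcal I}\|_F^2)$ under $\mathbb P_0$. On $\mathcal E$ this is at most $e^{2nk}$. Cauchy–Schwarz gives
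$$
\mathbb P(\mathcal A_{\mathcal I}\cap\mathcal E)\le e^{nk-qs/16}.
$$
A union bound over at most $J^k$ sets proves (i).

*Part (ii).* We have $J\le p$, and $|B|_\infty\le n^{-1/2}$ because $n\le qs$. Since $n\ge L$, Bernstein's inequality gives $|X^\top Y/n|_\infty<C_1\sqrt{L/n}$ with probability at least $1-1/p$. On this event, the optimality conditions make zero the unique Lasso solution for every metabolite. The fitted auxiliary vectors vanish, so the second stage of CoMMiT reduces to the Lasso for the target, which is also zero. ∎

*Corollary 3.1.* Theorem 3.1, with $r=q$ and $h^2=s/2$, gives
$$
\mathbb E\ell(\widehat B)=O\big(q^{-1/8}(\log q)^{1/4}\big).
$$
Each false, missed or wrongly signed interaction contributes at least $1/(8qs)$ to $\|\widehat B-B\|_F^2=J\ell(\widehat B)$. There are $Jqs$ true interactions. The expected ratio of mistakes to true interactions is therefore at most $8\,\mathbb E\ell(\widehat B)$, which tends to zero. ∎
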